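# Large deviations of frequency profiles in quantum re-uploading models: a Poisson tail for one qubit

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum re-uploading model with $L$ layers and Haar-random gates has a mean frequency profile that is Gaussian, of width $\sqrt L$. We ask how likely an individual model with scalar input is to carry a small fixed Fourier weight at frequencies $k$ and above. For one qubit with Pauli encoding and $\sqrt L\log^2L\le k\le L$, we prove that this probability is $\exp(-\Theta(k\log(k^2/L)))$. Up to constants in the exponent, this is the tail of a Poisson variable of mean $\sqrt L$. It is much smaller than the $\exp(-\Theta(k^2/L))$ suggested by the mean. In any dimension $N$, and for any generator with integer spectrum of width $\Delta$, we prove the upper bound $\exp(-\Omega(Nk/\Delta))$ once $k$ exceeds a constant multiple of the profile's width. For Pauli encodings and observables, that exponent is optimal up to a factor $\log k$. These results strengthen the vanishing of high frequencies described by Barthe and Pérez-Salinas, and show how far it can be strengthened. They also rule out the Dirichlet law proposed for the fluctuations of the profile.

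## 1 Introduction

Quantum re-uploading (QRU) models alternate trainable gates with gates that encode the data [2]. Their outputs are trigonometric polynomials whose degree grows linearly with the number of layers $L$ [3]. Barthe and Pérez-Salinas [1] observed that Haar-random gates use little of this range. On average, the weight of the state spreads over frequencies like a random walk, and only frequencies of order $\sqrt L$ survive. They also proposed a Dirichlet law for the fluctuations around this average.

The average is now well understood. Mhiri et al. computed the variances of the Fourier coefficients [4], and Paul et al. derived Gaussian asymptotics for the frequency redundancies [5]. Other work gives deterministic ceilings on the coefficients [6], and the law of the gate product that controls the top coefficient on one qubit [7]. The same dynamics appears as a quantum walk with random time-dependent coins. Large deviations are known there for the averaged distribution, and for individual realizations with permutation-like coins [8, 9].

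These results do not tell us what fraction of all circuits are high-frequency models. Markov's inequality applied to a Gaussian mean bounds the probability of constant weight beyond frequency $k$ by $e^{-\Theta(k^2/L)}$ at best. To our knowledge, the true order was not known for any model.

In this work we determine it for one qubit with Pauli encoding. For a small fixed weight and $\sqrt L\log^2L\le k\le L$, the probability is
$$\exp\big(-\Theta(k\log(k^2/L))\big).$$
At $k=L^{3/4}$, for example, the exponent is $L^{3/4}\log L$ rather than $\sqrt L$. A construction from nearly repeated blocks gives the lower bound, so the order of the exponent cannot be improved.

A second group of results covers any number of qubits and any generator with integer spectrum. It rests on a determinant inequality, which turns the convolution rule for the mean profile into a bound on exponential moments. The resulting exponent is linear in both the frequency and the dimension. For Pauli encodings and observables it is optimal up to a logarithm.

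Section 2 fixes the model. Section 3 treats arbitrary dimension, and Section 4 proves the sharp single-qubit law. Section 5 discusses consequences and limitations, and Section 6 concludes. All proofs are in Appendix A.

## 2 Background

We consider the circuit and hypothesis function
$$U(x)=W_L\,e^{igx}\,W_{L-1}\cdots e^{igx}\,W_0,\qquad h(x)=\langle0|U^\dagger(x)HU(x)|0\rangle=\sum_\omega a_\omega e^{i\omega x}.$$
The input $x$ is real, the gates $W_l$ are independent and Haar distributed on $U(N)$, and $\|H\|\le1$. The generator $g$ has integer eigenvalues. After a shift, which only changes a global phase, the smallest is $0$ and the largest is $\Delta\ge1$.

As in [1], the spectrum kernel $\mathcal K_g(e)$ is the fraction of eigenvalues equal to $e$. Its mean is $\bar g$ and its standard deviation is $\sigma_g$. A *Pauli encoding* has eigenvalues $0$ and $1$, each with multiplicity $N/2$. The *single-qubit model* has $N=2$, a Pauli encoding and $H=Z$.

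Write $U(x)|0\rangle=\sum_jc_je^{ijx}$. The weights $w_j=\|c_j\|^2$ form the frequency profile. Averaging one gate at a time gives $\mathbb Ew_j=\mathcal K_g^{*L}(j)$, where $*L$ denotes $L$-fold convolution.

**Definition 2.1 (High-frequency weight and spread).** Let $j_0$ be the integer nearest to $L\bar g$, with ties rounded up. The high-frequency weight of the output and the spread of the state are
$$\mathcal W_k=\sum_{|\omega|\ge k}|a_\omega|^2,\qquad \mathcal S=\sum_j|j-j_0|\,w_j .$$

**Lemma 2.1.** Every circuit satisfies $k\,\mathcal W_k\le4\mathcal S$.

Appendix A.1 gives the proof.

Throughout, $k$ is a positive integer and $z=e^{ix}$. The norm $\|\cdot\|_2$ refers to $dx/2\pi$, and $\|\cdot\|_\infty$ is the supremum on $|z|=1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Tails of frequency profiles in QRU models

### 3.1 A determinant inequality

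Multiplication by $U$ is a unitary operator on square-integrable $\mathbb C^N$-valued functions of $x$. Let $P_j$ project onto the frequencies below $j$.

**Lemma 3.1 (Determinant convolution).** Let $\Pi$ be the orthogonal projection onto a finite-dimensional space of $\mathbb C^N$-valued Laurent polynomials. For $0<\lambda<1$ and every integer $j$,
$$\mathbb E\det\big(1-\lambda P_jU\Pi U^\dagger P_j\big)^{-N/\Delta}\le\prod_e\det\big(1-\lambda P_{j-e}\Pi P_{j-e}\big)^{-(N/\Delta)\,\mathcal K_g^{*L}(e)}.$$

The proof is in Appendix A.2. It uses the complex version of the Haar integral behind the matrix angular Gaussian distribution [10].

To first order in $\lambda$, the lemma is the convolution rule for the mean. It gains strength because $\Pi$ may contain many frequency-shifted copies of the input state, all moved by the same gates. If a constant weight travels a distance $k$, then order $k$ copies send weight across the cut at $j$, and all of them contribute to the determinant.

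### 3.2 Exponential rarity of high frequencies

**Theorem 3.1 (Upper bound in any dimension).** For every model of Section 2 and all $b,\delta>0$,
$$\mathbb P(\mathcal S\ge b)\le\exp\Big(-\frac N{4\Delta}\big(b-2\sigma_g\sqrt L-1\big)\Big),$$
$$\mathbb P(\mathcal W_k\ge\delta)\le\exp\Big(-\frac N{16\Delta}\big(\delta k-8\sigma_g\sqrt L-4\big)\Big).$$

Appendix A.3 contains the proof.

This bound is incompatible with Theorem 4.1 of [1], which states that $(w_j)$ has the Dirichlet law with parameters $\mathcal K_g^{*L}(j)$. Take the single-qubit model. Under that law, the weight on $|j-j_0|\ge4\sqrt L$ would have the distribution $\mathrm{Beta}(p,1-p)$, with $p$ tending to a constant in $(0,1)$. It would therefore exceed $1/2$ with probability bounded away from zero. But this event implies $\mathcal S\ge2\sqrt L$, which has probability at most $e^{-(\sqrt L-1)/2}$. The mean profile in [1] is correct, but its fluctuations do not follow the proposed law.

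### 3.3 A lower bound for Pauli encodings

**Theorem 3.2 (Lower bound in any dimension).** Consider a Pauli encoding, and suppose that $+1$ and $-1$ are both eigenvalues of $H$. For $\max(2,\sqrt L)\le k\le L$,
$$\mathbb P(\mathcal W_k\ge1/5)\ \ge\ \mathbb P\big(\|h-\cos kx\|_2\le1/4\big)\ \ge\ k^{-CNk}.$$

The construction is in Appendix A.4. For these models and $C\sqrt L\le k\le L$, the two theorems give
$$cNk\le-\log\mathbb P(\mathcal W_k\ge1/5)\le CNk\log k .$$
The next section determines the logarithmic factor for one qubit.

## 4 Poisson tails in single-qubit models

### 4.1 Pole representation of the circuit

Take $e^{igx}=\operatorname{diag}(1,z)$, so that $U$ is a matrix polynomial in $z$, and let $L=2n$ be even. Write $(u_1,u_2)^T$ for the first column of $U$, and define
$$\phi=u_2/u_1 \bmod z^L=\sum_{m<L}\phi_mz^m .$$
Let $T_\phi$ be the $L\times L$ matrix of multiplication by $\phi$ modulo $z^L$. Let $\mathcal P=\mathbb C[z]^2$ and $V=U\mathcal P$. The elements of $V$ of degree below $L$ form a subspace $V_0$. Let $K$ be the compression of $P_n$ to $V_0$, so that $0\le K\le1$.

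**Lemma 4.1 (Exact law).** For the single-qubit model with $L=2n$, the following hold.

1. The coefficients of $\phi$ have density $\pi^{-L}\det(1+T_\phi^\dagger T_\phi)^{-2}$ on $\mathbb C^L$.
2. The space $V$ is determined by $\phi$, and $\mathcal S=\operatorname{tr}K$.
3. Almost surely there is a unique matrix polynomial
$$G=\begin{pmatrix}A&B\\ \tilde B&\tilde A\end{pmatrix}=z^n\mathbb 1+\text{lower powers}$$
with $G\mathcal P=V$. It has $\det G=z^L$, and $A$ has $n$ simple nonzero roots $z_j$. The residues $\rho_j,\tilde\rho_j,\gamma_j$ of $B/A,\ \tilde B/A,\ z^n/A$ at $z_j$ satisfy $\rho_j\tilde\rho_j=-\gamma_j^2$.
4. Up to ordering and a null set, the pairs $(z_j,\tilde\rho_j)$ are coordinates for $\phi$. For some function $\kappa\ge0$ of the roots alone,
$$d\nu:=\det(1-K)^{-2}\,d\mathbb P=\kappa(z_1,\dots,z_n)\prod_jd^2z_j\,\frac{d^2\tilde\rho_j}{|\tilde\rho_j|^2}.$$

The proof is in Appendix A.5. Its ingredients have precedents. The recursion for $\phi$ is the layer stripping of quantum signal processing [11, 12], and its Jacobian parallels Boyd's calculation for Schur's algorithm [13]. The polynomial $G$ is a Birkhoff factor of $U$ [14]. The measure in part 4 has the form of the Atiyah–Hitchin volume on rational maps [15].

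### 4.2 A Poisson upper bound

**Theorem 4.1 (Poisson upper bound).** For the single-qubit model with $L\ge2$, and every $b>0$,
$$\mathbb P(\mathcal S\ge b)\le\Big(\frac{C\sqrt L\,\log L}{b}\Big)^{b/8}.$$

Appendix A.6 contains the proof, which compares two volumes. Allow the residues to range over a window that is $\Theta$ times wider on a logarithmic scale. By Lemma 3.1, the $\nu$-volume of the enlarged region is at most $e^{C\Theta\sqrt L\log L}$. By Lemma 4.1, each root with non-negligible $\gamma_j$ multiplies the volume by a factor of order $\Theta$. A spread of $b$ requires order $b$ such roots, and optimizing over $\Theta$ gives the bound.

### 4.3 A matching construction

**Theorem 4.2 (Poisson lower bound).** There is an absolute constant $\delta_0>0$ such that, for the single-qubit model and $2\sqrt L\le k\le L$,
$$\mathbb P(\mathcal W_k\ge\delta_0)\ge\Big(\frac{\sqrt L}{k}\Big)^{Ck}.$$

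The proof is in Appendix A.7. It uses the familiar fact that a periodic quantum walk spreads linearly in time, and makes random blocks nearly repeat one another. Two nested levels of repetition produce the correct logarithm. Estimating the probability of a near repetition by a covering number follows the link between small balls and metric entropy [16].

Lemma 2.1 and Theorem 4.1 with $b=\delta k/4$ give the matching upper bound. Indeed, $\log(k/(\sqrt L\log L))\ge\frac12\log(k/\sqrt L)$ whenever $k\ge\sqrt L\log^2L$.

**Corollary 4.1 (Sharp tail).** Fix $0<\delta\le\delta_0$. For the single-qubit model, all sufficiently large $L$, and $\sqrt L\log^2L\le k\le L$,
$$-\log\mathbb P(\mathcal W_k\ge\delta)=\Theta\Big(k\log\frac{k^2}L\Big).$$
The implied constants and the threshold on $L$ depend only on $\delta$.

## 5 Discussion

The tail has a direct meaning for training. Let $Q$ be any distribution of gates, such as the output of a randomized optimizer, with $Q(\mathcal W_k\ge\delta)\ge1/2$. Data processing gives
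$$\mathrm{KL}(Q\,\|\,\mathbb P)\ge-\tfrac12\log\mathbb P(\mathcal W_k\ge\delta)-\log2 .$$
Conditioning $\mathbb P$ on the event attains divergence $-\log\mathbb P(\mathcal W_k\ge\delta)$. In the setting of Corollary 4.1, reaching frequency $k$ therefore costs $\Theta(k\log(k^2/L))$ nats relative to a Haar initialization. This is a statement about information and does not bound the running time of an optimizer.

Two logarithmic gaps remain. For one qubit and $C\sqrt L/\delta\le k\le\sqrt L\log^2L$, Theorems 3.1 and 4.2 determine the exponent only up to a factor $O(\log\log L)$. They do give its order, $\Theta(\sqrt L)$, when $k/\sqrt L$ is a large constant. For several qubits with Pauli encoding, we expect the exponent $Nk\log(k^2/L)$, but we have only proved the bounds of Section 3.

All proofs use exact Haar gates, a scalar input and an integer spectrum. We make no claim for designs or structured ansatzes.

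## 6 Conclusions

High frequencies are much rarer in Haar-random QRU models than the mean profile indicates. Beyond the width of that profile, the probability of a fixed high-frequency weight decays at least exponentially in $Nk/\Delta$. For one qubit and $\sqrt L\log^2L\le k\le L$, the exponent is of order $k\log(k^2/L)$. The matching construction shows that no stronger form of vanishing high frequencies holds in that range, apart from constants in the exponent.

## A Proofs

### A.1 Proof of Lemma 2.1

Put $\psi(x)=e^{-ij_0x}U(x)|0\rangle$. Then $|h(x+s)-h(x)|\le2\|\psi(x+s)-\psi(x)\|$, and Parseval's identity gives
$$\sum_\omega|a_\omega|^2|e^{i\omega s}-1|^2\le4\sum_jw_j|e^{i(j-j_0)s}-1|^2 .$$
Integrate using $\int_0^\infty|e^{i\omega s}-1|^2s^{-2}ds=\pi|\omega|$. This yields $\sum_\omega|\omega||a_\omega|^2\le4\mathcal S$. ∎

### A.2 Proof of Lemma 3.1

Let $\Sigma$ be positive definite on $\mathbb C^N$, and let $E$ be a Haar-random subspace of dimension $r$. The compression $\Sigma|_E$ satisfies
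$$\mathbb E\det(\Sigma|_E)^{-N}=(\det\Sigma)^{-r}.\tag{1}$$
To see this, integrate $e^{-\operatorname{tr}X^\dagger\Sigma X}$ over complex $N\times r$ matrices. The result is $\pi^{Nr}(\det\Sigma)^{-r}$. Alternatively, write $X=QY$, where $Q$ is a Haar isometry and the $r\times r$ matrix $Y$ carries the weight $|\det Y|^{2(N-r)}dY$. Substituting $Y\mapsto(Q^\dagger\Sigma Q)^{-1/2}Y$ gives a constant times the left side of (1). The case $\Sigma=1$ fixes the constant.

Now let $U_l=e^{igx}W_{l-1}\cdots e^{igx}W_0$, with $U_0=1$, and set
$$M_l=1-\lambda U_l\Pi U_l^\dagger,\qquad D_l(j)=\det(M_l|_{\operatorname{ran}P_j}).$$
Each $M_l$ is positive definite and equals the identity outside finitely many frequencies. Since $W_L$ commutes with $P_j$, the determinant on the left side of the lemma is $D_L(j)$.

Let $E_s$ be the spectral subspace $\{g<s\}$, of dimension $r_s$. Then $D_{l+1}(j)$ is the determinant of $M_l$ compressed to
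$$\operatorname{ran}P_{j-\Delta}\ \oplus\ \bigoplus_{s=1}^\Delta z^{j-s}\,W_l^\dagger E_s .$$

Let $\Sigma_i$ be the Schur complement of $M_l$ at frequency $i$, given all lower frequencies. Its quadratic form is
$$v\mapsto\min_{u\in\operatorname{ran}P_i}\langle z^iv+u,\,M_l(z^iv+u)\rangle,$$
and $\det\Sigma_i=D_l(i+1)/D_l(i)$.

Expand $D_{l+1}(j)$ into Schur complements in order of increasing frequency. Minimizing over a smaller space can only increase each of these forms, so
$$D_{l+1}(j)\ge D_l(j-\Delta)\prod_{s=1}^\Delta\det\big(\Sigma_{j-s}|_{W_l^\dagger E_s}\big).$$

Put $\alpha=N/\Delta$ and condition on the earlier gates. Hölder's inequality with $\Delta$ equal exponents, followed by (1), gives
$$\mathbb E_{W_l}D_{l+1}(j)^{-\alpha}\le D_l(j-\Delta)^{-\alpha}\prod_{s=1}^\Delta\Big(\frac{D_l(j-s+1)}{D_l(j-s)}\Big)^{-r_s/\Delta}=\prod_eD_l(j-e)^{-\alpha\mathcal K_g(e)} .$$
The last equality uses $r_{e+1}-r_e=N\mathcal K_g(e)$.

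For any finitely supported probability vector $p$, another application of Hölder's inequality gives
$$\mathbb E_{W_l}\prod_eD_{l+1}(j-e)^{-\alpha p(e)}\le\prod_eD_l(j-e)^{-\alpha(p*\mathcal K_g)(e)}.$$
Iterating from $l=L-1$ down to $l=0$ proves the lemma. ∎

### A.3 Proof of Theorem 3.1

Let $\Pi$ project onto the span of $z^i|0\rangle$ for $0\le i\le L\Delta$. Then
$$\operatorname{tr}P_{j_0}U\Pi U^\dagger=\sum_j(j_0-j)_+w_j=:\mathcal S_- .$$
Let $\xi$ have law $\mathcal K_g^{*L}$ and put $\alpha=N/\Delta$. Apply Lemma 3.1 with $\lambda=1/2$, using $\det(1-X)\le e^{-\operatorname{tr}X}$ for $0\le X\le1$. We obtain
$$\mathbb Ee^{\alpha\mathcal S_-/2}\le2^{\alpha\,\mathbb E(j_0-\xi)_+}.$$

The circuit $e^{i\Delta Lx}U(-x)$ is a Haar model with generator $\Delta-g$. It gives the same estimate for $\mathcal S-\mathcal S_-$, with $(\xi-j_0)_+$ on the right. By Cauchy–Schwarz,
$$\mathbb Ee^{\alpha\mathcal S/4}\le2^{\alpha\,\mathbb E|\xi-j_0|/2}\le e^{\alpha(2\sigma_g\sqrt L+1)/4}.$$
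Markov's inequality gives the first bound, and Lemma 2.1 gives the second. ∎

### A.4 Proof of Theorem 3.2

The first inequality holds because $(2^{-1/2}-1/4)^2>1/5$. For the second, set $\epsilon=1/56$ and $\ell=\lfloor(L-k)/2\rfloor$.

The generators $g$ and $1-g$ are unitarily equivalent. Hence the inverse of a Haar circuit is again a Haar circuit, up to a scalar phase. We may therefore write $U=U_3U_2^{-1}U_1$, up to a phase, with independent Haar circuits. Here $U_1,U_2$ have depth $\ell$, and $U_3$ has depth $k$ or $k+1$.

By Chebyshev's and Markov's inequalities, with probability at least $3/4$ the state $U_1|0\rangle$ has weight at most $\epsilon^2$ outside $|j-\ell/2|\le\sqrt\ell/\epsilon$. Its truncation to this window lies in a unit ball of real dimension at most $CN\sqrt L$. Such states can thus be partitioned into $e^{CN\sqrt L}$ classes of diameter at most $4\epsilon$ in $\|\cdot\|_2$. Two independent samples fall in the same class with probability at least $e^{-CN\sqrt L}$. On that event,
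$$\|U_2^{-1}U_1|0\rangle-|0\rangle\|_2\le4\epsilon .$$

Let $e_0,e_1$ be unit eigenvectors of $g$ with eigenvalues $0,1$. The following gates for $U_3$ output exactly $\cos kx$ on input $|0\rangle$:

- If the depth is $k+1$, an initial gate prepares $e_0$, on which the extra encoding acts trivially.
- The next gate prepares $(e_0+e_1)/\sqrt2$.
- The following $k-1$ gates fix $e_0$ and $e_1$.
- The last gate sends $(e_0\pm e_1)/\sqrt2$ to eigenvectors of $H$ with eigenvalues $\pm1$.

Each requirement concerns at most two orthonormal vectors. Orthonormal pairs form a bounded homogeneous subset of $\mathbb R^{4N}$. By a covering argument, a Haar gate meets its requirement to accuracy $\epsilon/k$ with probability at least $(c/k)^{4N}$.

If all of the at most $k+2$ requirements are met, the errors in $U_3$ add up to at most $3\epsilon$. Then $\|h-\cos kx\|_2\le14\epsilon=1/4$. Multiplying the probabilities and using $k\ge\sqrt L$ finishes the proof. ∎

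### A.5 Proof of Lemma 4.1

**Part 1.** We use induction on $L$, allowing either parity. After absorbing diagonal phases into the earlier layers, the last gate is
$$\frac1{\sqrt{1+|\alpha|^2}}\begin{pmatrix}1&-\bar\alpha\\ \alpha&1\end{pmatrix},$$
where $\alpha$ has density $\pi^{-1}(1+|\alpha|^2)^{-2}$. If $\phi^-$ belongs to the earlier layers, then
$$\phi=\frac{\alpha+z\phi^-}{1-\bar\alpha z\phi^-}\bmod z^L .$$
The map $(\alpha,\phi^-)\mapsto\phi$ is a triangular bijection with real Jacobian $(1+|\alpha|^2)^{2(L-1)}$.

For $Y=T_{z\phi^-}$ we have
$$(1-\bar\alpha Y)^\dagger(1-\bar\alpha Y)+(\alpha+Y)^\dagger(\alpha+Y)=(1+|\alpha|^2)(1+Y^\dagger Y),$$
and $\det(1-\bar\alpha Y)=1$. Therefore
$$\det(1+T_\phi^\dagger T_\phi)=(1+|\alpha|^2)^L\det(1+T_{\phi^-}^\dagger T_{\phi^-}),$$
where the matrix on the right has size $L-1$. Changing variables gives the stated density.

**Part 2.** Since $\det U$ is a constant times $z^L$, both columns $(p,q)$ of $U$ satisfy $q\equiv\phi p\pmod{z^L}$. This congruence and $V$ both define subspaces of codimension $L$ in $\mathcal P$, so the two subspaces coincide. Thus $V_0$ is the graph of $T_\phi$, and $V=V_0\oplus z^L\mathcal P$.

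Let $\Pi$ project onto the elements of $\mathcal P$ of degree below $L$. Then
$$K\ \text{ and }\ P_nU\Pi U^\dagger P_n\ \text{ have the same nonzero eigenvalues.}\tag{2}$$
On the circle, the second column of $U$ is a constant phase times $z^L(-\bar u_2,\bar u_1)^T$. The $j$-th coefficient of $U$ therefore has squared Hilbert–Schmidt norm $w_j+w_{L-j}$. Hence
$$\operatorname{tr}K=\sum_j(n-j)_+(w_j+w_{L-j})=\mathcal S .$$

**Part 3.** Let $\mathsf M=(\phi_{i+l+1})_{0\le i,l<n}$. Consider the map sending $p$ to the coefficients of degrees $n,\dots,L-1$ of $(p,T_\phi p)$. It is block triangular, with determinant $\pm\det\mathsf M$. Comparing Gram determinants gives
$$\det(1-K)=\frac{|\det\mathsf M|^2}{\det(1+T_\phi^\dagger T_\phi)}.\tag{3}$$

Almost surely $\det\mathsf M\ne0$. There is then a unique monic $G$ of degree $n$ with columns in $V$. Its determinant is monic of degree $L$ and divisible by $z^L$, so it equals $z^L$. Counting codimensions gives $G\mathcal P=V$.

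Conversely, take distinct nonzero $z_j$ and nonzero $\tilde\rho_j$, and let $\phi$ be the Taylor polynomial of $\sum_j\tilde\rho_j/(z-z_j)$. Thus
$$\phi_m=-\sum_j\tilde\rho_jz_j^{-m-1}.\tag{4}$$
By a Vandermonde factorization, $\det\mathsf M$ equals $\prod_j\tilde\rho_j$ times a nonzero function of the $z_j$. By uniqueness, $A=\prod_j(z-z_j)$, and $\tilde B/A$ is the rational function we started from.

So (4) is an algebraic map between varieties of dimension $L$ that is injective up to ordering. Its image therefore has full measure. Finally, $\det G=z^L$ gives $B(z_j)\tilde B(z_j)=-z_j^{L}$, which is the identity $\rho_j\tilde\rho_j=-\gamma_j^2$.

**Part 4.** By part 1 and (3), $d\nu=\pi^{-L}|\det\mathsf M|^{-4}d\phi$. In the complex Jacobian of (4), the column for $z_j$ is proportional to $\tilde\rho_j$. The column for $\tilde\rho_j$ does not depend on the residues. The real Jacobian thus contributes $\prod_j|\tilde\rho_j|^2$, while $|\det\mathsf M|^{-4}$ contributes $\prod_j|\tilde\rho_j|^{-4}$. All remaining factors depend only on the roots. ∎

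### A.6 Proof of Theorem 4.1

We prove that
$$\log\mathbb Ee^{\beta\mathcal S}\le C_*e^{8\beta}\sqrt L\log L\qquad(0\le\beta\le L),\tag{5}$$
with an absolute constant $C_*\ge2$. The theorem follows from Markov's inequality with $e^{8\beta}=b/(C_*\sqrt L\log L)$. It is trivial if this ratio is below $1$, or if $b>L$.

Appending a layer to a circuit of odd depth changes $\mathcal S$ by at most $1$, so we assume $L=2n$. For $R\ge L$, define
$$\mathcal G_R=\big\{\|A\|_\infty\le R,\ \ |\rho_j|\le R\text{ and }|\tilde\rho_j|\le R\text{ for all }j\big\}.$$
For a constant unitary $O$, the rotation $U\mapsto O^\dagger U$ preserves $\mathbb P$ and $\mathcal S$, and it sends $G$ to $O^\dagger GO$.

**Step 1: the volume of $\mathcal G_R$.** On $\mathcal G_R$ we also have $|\gamma_j|\le R$. Consider the points of the unit circle at distance at least $1/(10n^2)$ from every root. At these points, partial fractions bound $B/A$, $\tilde B/A$ and $z^n/A$ by $1+10n^3R$. Since $\tilde A=(z^L+B\tilde B)/A$, all entries of $G$ are at most $R^C$ there.

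The excluded arcs have total length below $1/n$. By Bernstein's inequality, a polynomial of degree at most $n$ is at least half its maximum modulus on some arc of length $1/n$. Hence
$$\|G\|_\infty\le R^C\quad\text{on }\mathcal G_R.\tag{6}$$

Put $\hat G=z^{-n}G$. It has determinant $1$, so $\hat G^{-1}$ is a polynomial in $1/z$ with $\|\hat G^{-1}\|_\infty=\|G\|_\infty$. For $f=Gp\in V$,
$$p=(1-P_0)\,\hat G^{-1}(1-P_0)\,z^{-n}f .$$
It follows that $\|f\|_2\le\|G\|_\infty^2\|(1-P_n)f\|_2$. Therefore $1-K\ge\eta$ on $\mathcal G_R$, where $\eta=R^{-C}$.

Take $\lambda=1-\eta/L$. Then $1-\lambda K\le(1+1/L)(1-K)$ on $\mathcal G_R$, so $\det(1-\lambda K)\le e\det(1-K)$. Let $\xi$ be binomial with parameters $L$ and $1/2$. Lemma 3.1 and (2) give
$$\nu(\mathcal G_R)\le e^2\,\mathbb E\det(1-\lambda K)^{-2}\le e^2(1-\lambda)^{-4\mathbb E(n-\xi)_+}\le R^{C\sqrt L}.\tag{7}$$

**Step 2: a large spread needs many roots.** Let
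$$\mathcal J=\{j:|\gamma_j|\ge R^{-C_1}\},$$
where $C_1$ is a large absolute constant.

Suppose the circuit lies in $\mathcal G_R$. The function $z^{-n}A$ has derivative $1/\gamma_j$ at $z_j$. Bernstein's inequality, applied in the variable $1/z$, bounds its derivative by $4nR$ within distance $1/(2n)$ of the circle. So every root that close to the circle belongs to $\mathcal J$.

Put $r(z)=1+\sum_{j\in\mathcal J}\gamma_j/(z-z_j)$. On the circle we have $|z^n/A-r|\le2n^2R^{-C_1}$ and $|z^n/A|\ge1/R$. Consequently
$$\|z^{-n}A-1/r\|_\infty\le4n^2R^{2-C_1}.\tag{8}$$

For a bounded function $F$, let $\Gamma_F=P_0F(1-P_0)$ be its Hankel operator, which has norm at most $\|F\|_\infty$. Kronecker's theorem says that if $F$ is rational of degree $d$, with no poles on the circle, then $\Gamma_F$ has rank at most $d$ [17]. Hence $\Gamma_{1/r}$ has rank at most $|\mathcal J|$.

Choose four unitaries $O_i$ with first columns $|0\rangle,|1\rangle,|+\rangle,|{+i}\rangle$. Let $A^{(i)}$ and $\mathcal J^{(i)}$ refer to the rotated circuit $O_i^\dagger U$. There are fixed $2\times2$ matrices $X_i$ with $G=\sum_iA^{(i)}X_i$.

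Suppose all four rotated circuits lie in $\mathcal G_R$. By (8), $\Gamma_{\hat G}$ is within $R^{C-C_1}$ of an operator of rank at most $2\sum_i|\mathcal J^{(i)}|$. For $f=Gp\in V_0$ we have
$$P_nf=z^n\Gamma_{\hat G}p,\qquad\|p\|_2\le\|G\|_\infty\|f\|_2 .$$
By (6), and for $C_1$ large enough, all but $2\sum_i|\mathcal J^{(i)}|$ eigenvalues of $K$ are at most $1/L$. The others are at most $1$. Thus
$$\mathcal S\le1+8\max_i|\mathcal J^{(i)}|.\tag{9}$$

**Step 3: $\mathcal G_R$ remains likely after tilting.** Let $\mathbb Q$ be the probability measure proportional to $e^{\beta\mathcal S}\mathbb P$. It is invariant under rotations. We claim that, uniformly in $0\le\beta\le L$,
$$\mathbb Q(\mathcal G_R)\ge7/8\quad\text{for }R=L^{C}\text{ with }C\text{ large enough}.\tag{10}$$

Suppose $\|T_f\|\le L^{-2}$. Replacing $\phi$ by $\phi+f$ moves $V_0$ by an operator within $L^{-2}$ of the identity. Both $\log\det(1+T_\phi^\dagger T_\phi)$ and $\operatorname{tr}K$ then change by $O(1/L)$. By Lemma 4.1, the density of $\mathbb Q$ changes by at most a constant factor. So for any random $f$ obeying this bound, and any event $\mathcal E$,
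$$\mathbb Q(\mathcal E)\le C\operatorname*{ess\,sup}_\phi\ \Pr_f(\phi+f\in\mathcal E).\tag{11}$$

*Bounding $G$.* Fix $n$-th roots of unity $\zeta_1,\zeta_2$, possibly equal. Put $v_a=(\zeta_a^i)_{0\le i<n}$ and $\mathsf k_{ab}=v_a^T\mathsf M^{-1}v_b$. The matrix $\mathsf k$ is symmetric because $\mathsf M$ is. Take
$$f=\sum_{a=1}^2s_a\sum_{m=1}^{L-1}\zeta_a^{m-1}z^m,$$
with $s_1,s_2$ independent and uniform in the disc of radius $\epsilon=L^{-3}/2$.

This perturbation adds $\sum_as_av_av_a^T$ to $\mathsf M$. By the Woodbury identity, it replaces $\mathsf k_{12}$ by
$$\frac{\mathsf k_{12}}{1+s_1\mathsf k_{11}+s_2\mathsf k_{22}+s_1s_2\det\mathsf k}.$$
Let $\mu=\max(1,|\mathsf k_{11}|,|\mathsf k_{22}|,|\det\mathsf k|)$. Symmetry gives $|\mathsf k_{12}|\le\sqrt2\,\mu$.

For $s$ uniform in that disc, $t\le1/2$, and any complex numbers $y_0,y_1$,
$$\Pr\big(|y_0+sy_1|<t\epsilon\max(|y_0|,|y_1|)\big)\le4t^2 .$$
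Indeed, the event is empty if $|y_0|\ge2|y_1|$, and otherwise it confines $s$ to a disc of radius $2t\epsilon$. Applying this twice shows that the denominator above has modulus at least $(t\epsilon)^2\mu$, except with probability $8t^2$.

Take $t=c/L$, use (11), and sum over the $n^2$ pairs $(\zeta_1,\zeta_2)$. The vectors $v_a$ range over a Fourier basis. Therefore $\|\mathsf M^{-1}\|\le L^C$, except on an event whose $\mathbb Q$-probability is as small a constant as we wish.

The congruence $\tilde A\equiv\phi B\pmod{z^L}$ says that the coefficients of $B$, in reverse order, form the first column of $\mathsf M^{-1}$. So $\|B\|_\infty\le L^C$ outside the same event. Three rotations of this estimate bound $B$, $\tilde B$ and $A-\tilde A$. Since $|\det G|=1$ on the circle, they bound $A$ as well.

We obtain $\mathbb Q(\|G\|_\infty\le R_0)\ge15/16$ for some $R_0=L^C$. On this event, all roots of the monic polynomials $A$ and $\tilde A$ have modulus at most $2R_0$.

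*Bounding the residues.* Now let $f=s$ be a constant, uniform in the disc of radius $L^{-2}$. This conjugates $G$ by $\left(\begin{smallmatrix}1&0\\ s&1\end{smallmatrix}\right)$. Thus $B$ is unchanged, $A$ becomes $A-sB$, and $\tilde A$ becomes $\tilde A+sB$.

With $F=A/B$, the function $B/A$ becomes $1/(F-s)$, whose residues are values of $1/F'$. It has a pole in $|z|\le2R_0$ with residue of modulus above $R$ only if
$$s\in F\big(\{|z|\le2R_0:\ |F'(z)|\le1/R\}\big).$$
This set has area at most $4\pi R_0^2/R^2$. By (11), the corresponding event has $\mathbb Q$-probability at most $CL^4R_0^2/R^2$.

The same argument applies to $B/\tilde A$. Swapping the two basis vectors shows that $B/\tilde A$ has the same law as $\tilde B/A$. Taking $R$ to be a large enough power of $L$ proves (10).

**Step 4: comparing volumes.** By (10), all four rotated circuits lie in $\mathcal G_R$ with $\mathbb Q$-probability at least $1/2$. Using (9), rotation invariance and $\mathbb P\le\nu$, we get
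$$\mathbb Ee^{\beta\mathcal S}\le8e^\beta\int_{\mathcal G_R}e^{8\beta|\mathcal J|}\,d\nu .\tag{12}$$

Fix the roots. This fixes $A$, every $\gamma_j$, and $\mathcal J$. The remaining conditions defining $\mathcal G_R$ are $|\gamma_j|^2/R\le|\tilde\rho_j|\le R$. By Lemma 4.1, the residues then contribute the volume
$$\prod_j4\pi\log_+\frac R{|\gamma_j|}.$$

Replace $R$ by $R^\Theta$ in this product, where $\Theta=(1+C_1)e^{8\beta}$. No factor decreases. For $j\in\mathcal J$, the factor is multiplied by at least $(\Theta+C_1)/(1+C_1)\ge e^{8\beta}$. Integrating over the roots and applying (7) gives
$$\int_{\mathcal G_R}e^{8\beta|\mathcal J|}\,d\nu\le\nu(\mathcal G_{R^\Theta})\le\exp\big(Ce^{8\beta}\sqrt L\log L\big).$$
Together with (12), this proves (5). ∎

### A.7 Proof of Theorem 4.2

For any fixed $c>0$, Theorem 3.2 covers the range $k\ge cL$, because there $\log k=O(\log(k/\sqrt L))$. We take $\delta_0\le1/5$ and assume that $k/L$ is below a small constant.

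Up to phases, the encoding is $e^{ixZ/2}$ and the gates lie in $SU(2)$. Circuits are entire functions of $x$, unitary for real $x$. A concatenation of independent Haar circuits is a Haar circuit. Sets of inputs are measured with $dx/2\pi$.

**Step 1: single blocks.** A block is a Haar circuit $Y$ of depth $\ell\ge1$. Put $m=\lceil\sqrt\ell\rceil$ and cut $[0,2\pi)$ into $m$ equal cells. Give each cell the complex disc of radius $4\pi/m$ about its centre.

Averaging gate by gate gives
$$\mathbb E\|Y(x+iy)\|_{HS}^2=2\cosh^\ell y\le2e^{\ell y^2/2}.$$
By subharmonicity and Markov's inequality, there is an absolute $C_0$ such that $\|Y\|\le C_0$ on a given disc with probability at least $23/24$. In that case we call $Y$ *tame* on the cell. Cauchy's estimates then give $\|Y'\|\le Cm$ and $\|Y''\|\le Cm^2$ on the concentric disc of half the radius.

For fixed real $x$, the Bloch vector of $-iY'Y^{-1}$ is half the sum of $\ell$ independent uniform unit vectors. The Paley–Zygmund inequality gives $\|Y'(x)\|\ge m/6$ with probability at least $1/12$. The set of inputs that lie in tame cells and satisfy this inequality has expected measure at least $1/24$. It therefore has measure at least $1/48$ with probability at least $1/48$. Fix the most likely set of tame cells on this event, and let $\Omega$ be their union.

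Call a set $\mathcal F$ of gate choices for $q$ consecutive blocks *$(v,\mu)$-fast* if every member satisfies two conditions:

- Each block is tame on all cells of $\Omega$.
- The product $Y$ of the blocks has $\|Y'\|\ge vqm$ on a subset of $\Omega$ of measure at least $\mu$.

We have found a $(1/6,1/48)$-fast set with $q=1$ and probability at least $2^{-m}/48$.

**Step 2: repetition.** Let $\mathcal F$ be $(v,\mu)$-fast with $q$ blocks, and let $J\ge1$ be an integer. We claim that there is a $(v/4,\mu/2)$-fast set $\mathcal F'$ with $qJ$ blocks such that
$$\mathbb P(\mathcal F')\ge\Big(\mathbb P(\mathcal F)\,e^{-C_vm(q+\log J)^2}\Big)^J,\tag{13}$$
where $C_v$ depends only on $v$.

On each disc of $\Omega$, rescaled to the unit disc, members of $\mathcal F$ have Taylor coefficients bounded by $C_0^q$. Round the first $C_v(q+\log J)$ coefficients to accuracy $\eta=cv/J$. This divides $\mathcal F$ into at most $e^{C_vm(q+\log J)^2}$ classes. Two members of one class differ by at most $C\eta$ on $\Omega$, and their derivatives differ there by at most $Cm\eta$. Take the most likely class and a member $Y_*$ of it.

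For a constant $W\in SU(2)$, put $X=Y_*W$ and $S=-iY_*'Y_*^{-1}$. Then
$$-i(X^J)'X^{-J}=\sum_{l=0}^{J-1}X^lSX^{-l}.$$
The component of this sum along the rotation axis of $X(x)$ is $J$ times that of $S(x)$.

If $W$ is Haar random, the axis is uniform. It then captures at least half the length of $S(x)$ with probability $1/2$. By Fubini's theorem, some fixed $W$ gives $\|(X^J)'\|\ge vqmJ/2$ on a subset of $\Omega$ of measure at least $\mu/2$.

Let $\mathcal F'$ consist of the products $Y_1W\cdots Y_JW$ with every $Y_i$ in the chosen class. Right multiplication by $W$ preserves Haar measure and tameness, which gives (13). By the Leibniz rule and $\|Y_i'\|\le Cqm$, the derivative of such a product differs from $(X^J)'$ on $\Omega$ by at most $CJ^2qm\eta$. For small enough $c$ this is at most $vqmJ/4$, which proves the claim.

**Step 3: two levels of repetition.** Let $C_2$ be a large absolute constant, and set
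$$q_0=\frac{C_2k^2}L,\quad J_1=\lceil\log q_0\rceil,\quad J_2=\lceil q_0/J_1\rceil,\quad q=J_1J_2,\quad\ell=\lfloor L/q\rfloor .$$
Then $q_0\le q\le2q_0$ and $\log J_2\le J_1$. Our assumption on $k/L$ ensures $\ell\ge1$. Moreover,
$$k\sqrt{C_2/2}\le qm\le2k\sqrt{2C_2}.$$

Apply Step 2 first with $J_1$ and then with $J_2$. The result is a $(1/96,1/192)$-fast set $\mathcal F$ with $q$ blocks, and
$$-\log\mathbb P(\mathcal F)\le CJ_2\big(J_1m(1+\log J_1)^2+mJ_1^2\big)\le CqmJ_1\le Ck\log\frac k{\sqrt L}.\tag{14}$$

**Step 4: from derivatives to Fourier weight.** Let $Y$ be the product of a member of $\mathcal F$. Within distance $\pi/m$ of $\Omega$ on the real axis, the Leibniz rule gives $\|Y'\|\le Cqm$ and $\|Y''\|\le C(qm)^2$. Put $s=c/(qm)$, with $c$ small and independent of $C_2$. Taylor's theorem gives
$$c'\le\|Y(x+s)-Y(x)\|\le1$$
on a set of measure at least $1/192$, for an absolute $c'>0$.

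Let $\chi_Y(x)$ be one third of the trace of the Bloch-sphere rotation associated with $Y(x+s)Y(x)^{-1}$. On that set, $0\le\chi_Y\le1-c''$ for an absolute $c''>0$.

The full circuit has the law of $W''\tilde YW'YW$. Here $\tilde Y$ is an independent Haar circuit of depth $L-q\ell$, and $W,W',W''$ are independent Haar gates. Averaging over these three gates gives
$$\mathbb E_{W,W',W''}\big(h(x+s)-h(x)\big)^2=\tfrac23\big(1-\chi_Y(x)\chi_{\tilde Y}(x)\big).$$

Since $|\chi_{\tilde Y}|\le1$, the conditional mean of $\|h(\cdot+s)-h\|_2^2$ given $Y$ is at least an absolute constant $c_2>0$. This variable is at most $4$, so it is at least $c_2/2$ with conditional probability at least $c_2/8$. By Parseval's identity,
$$\|h(\cdot+s)-h\|_2^2\le(ks)^2+4\mathcal W_k .$$
Choose $C_2$ so that $(ks)^2\le c_2/4$. Then $\mathcal W_k\ge c_2/16$ with probability at least $(c_2/8)\,\mathbb P(\mathcal F)$. Estimate (14) completes the proof, with $\delta_0=\min(1/5,c_2/16)$. ∎
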